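\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\demb}{d_{\mathsf{emb}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Att}{\mathcal{A}}
\newcommand{\Ls}{\tilde{\mathcal{L}}}
\newcommand{\oh}{\texttt{OH}}
\newcommand{\bn}{\texttt{BN}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\diag}{diag}
\def\vb{\bm{b}}\def\vc{\bm{c}}\def\ve{\bm{e}}\def\vh{\bm{h}}\def\vp{\bm{p}}
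\def\vr{\bm{r}}\def\vv{\bm{v}}\def\vx{\bm{x}}\def\vy{\bm{y}}\def\vz{\bm{z}}
\def\vl{\bm{\lambda}}\def\vs{\bm{\sigma}}
\def\mC{\bm{C}}\def\mI{\bm{I}}\def\mK{\bm{K}}\def\mM{\bm{M}}\def\mQ{\bm{Q}}
\def\mV{\bm{V}}\def\mX{\bm{X}}\def\mZ{\bm{Z}}\def\mP{\bm{\Pi}}

\title{Leaner Clustering Transformers Admit Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers can run clustering algorithms in their forward pass, and can be trained to do so. Park, Clarkson, Horesh, Ito and Ram recently gave two theorems about a $k$-means transformer of embedding size $d+\lceil\log_2k\rceil$: it executes Lloyd's algorithm exactly, and its smoothed training loss has an explicit Lipschitz constant in the parameters. We give simpler proofs of both. First, we read one layer as two nearest-neighbor lookups, in an argument that also covers repeated points, ties and empty clusters. Next, we differentiate the model once along a segment in parameter space. This replaces eight lemmas and a twelve-case analysis by two short lemmas. It also strengthens the bound: the exponential factor disappears, and for softmax and sparsemax smoothing so does the dependence on the smoothing penalty. Finally, we show that the original Lipschitz bound, as printed for arbitrary regularizers, omits a necessary factor. We prove the corrected bound in general, and the printed bound for the two regularizers used in that work.
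\end{abstract}

\section{Transformers That Cluster Can Be Analyzed Directly}
\label{sec:intro}

In $k$-means clustering we are given points $\vx_1,\dots,\vx_n\in\R^d$, and we look for centers that solve
\begin{equation}\label{eq:kmeans}
\min_{\vc_1,\dots,\vc_k\in\R^d}\ \sum_{i=1}^n\min_{j\in[k]}\norm{\vx_i-\vc_j}^2 .
\end{equation}
The standard heuristic, due to \citet{lloyd}, alternates between assigning points to centers and moving centers to cluster means. \citet{clarkson} built an attention-only transformer of embedding size $d+k$ whose layers are exactly these iterations.

\citet{park} reduced the size to $d+\lceil\log_2k\rceil$ (their Theorem~2.1). They then trained one layer on a smoothed form of \eqref{eq:kmeans}. Their main result on learning bounds the Lipschitz constant of this loss (their Theorem~3.1, stated in full as Theorem~I.2). That constant enters the usual guarantees for stochastic gradient descent \citep{hardt}. We know of no other proofs of these two theorems.

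\paragraph{Contributions.}
We prove both theorems from the definitions, using no lemma from either paper.
\begin{itemize}
\item We prove the expressivity theorem for every input (Theorem~\ref{thm:lloyd}). The earlier proof assumes distinct points, unique nearest centers and nonempty clusters.
\item We prove a Lipschitz bound in about a page (Theorem~\ref{thm:lip}). It is quadratic in a quantity in which the earlier bound is exponential.
\item We deduce the earlier bound (Corollary~\ref{cor:printed}). Its printed form needs two corrections, and we show by example that neither can be omitted (Proposition~\ref{prop:lower}).
\end{itemize}
The main simplification comes from the choice of norm. Attention is an average, so we track the \emph{largest} speed of any token while all parameters move together. The numbers of queries and keys then play no role, and a single estimate serves all four attention modules and all twelve weight matrices.

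\paragraph{Notation.}
We write $[m]=\{1,\dots,m\}$, and $\Delta^k$ for the set of probability vectors in $\R^k$. Vectors and matrices are bold, $\ve_j$ is a standard basis vector, and $\bm 1$ is the all-ones vector. An unmarked $\norm{\cdot}$ is the Euclidean or spectral norm. For a list $\Theta$ of matrices, $\norm{\Theta}$ is the largest of their norms. A dot denotes the derivative in a real variable $s$, and the \emph{speed} of a vector or matrix is the norm of that derivative. We write $f\lesssim g$ if $f\le Ag$ for a constant $A$ depending only on the parameter bound $\Gamma$ of Assumption~\ref{asp}.

\section{Expressing Lloyd's Algorithm with Two Lookups}
\label{sec:express}

We first recall the architecture of \citet{park}.

\begin{definition}[Token embeddings]\label{def:emb}
Fix labels $\vb_1,\dots,\vb_k\in\R^q$ and put $\demb=d+q$. The point tokens $(\vx_i,\bm0)$ are the columns of $\bar\mX^{(0)}$, and the center tokens $(\vc_j,\vb_j)$ are the columns of $\bar\mC^{(0)}$. The one-hot scheme \oh{} has $q=k$ and $\vb_j=\ve_j$. The binary scheme \bn{} has $q=\lceil\log_2k\rceil$, and $\vb_j$ lists the bits of $j-1$, least significant first.
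\end{definition}

\begin{definition}[Attention]\label{def:attn}
The parameters are $\demb\times\demb$ matrices $\Theta=(\mQ_\mu,\mK_\mu,\mV_\mu)_{\mu\in[4]}$. On a query $\vz$ and keys $\mZ'=(\vz'_1,\dots,\vz'_m)$, module $\mu$ returns
\[
\Att_\mu(\vz,\mZ')=\sum_{j=1}^m p_j\mV_\mu\vz'_j,
\qquad \vp=\softmax(\vs),
\qquad \sigma_j=-\frac{\gamma}{\sqrt{\demb}}\norm{\mQ_\mu\vz-\mK_\mu\vz'_j}^2 .
\]
Here $\gamma>0$ is the inverse temperature. At $\gamma=\infty$ we take the limit, so $\vp$ is uniform on the indices that minimize $\norm{\mQ_\mu\vz-\mK_\mu\vz'_j}$. A matrix of queries is processed column by column.
\end{definition}

\begin{definition}[Per-layer updates]\label{def:layer}
Every layer uses the same $\Theta$ and computes
\begin{align*}
\bar\mX^{(t+1)}&=\bar\mX^{(t)}+\Att_1(\bar\mX^{(t)},\bar\mC^{(t)})+\Att_2(\bar\mX^{(t)},\bar\mX^{(t)}),\\
\bar\mC^{(t+1)}&=\bar\mC^{(t)}+\Att_3(\bar\mC^{(t)},\bar\mX^{(t+1)})+\Att_4(\bar\mC^{(t)},\bar\mC^{(t)}).
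\end{align*}
\end{definition}

We use Lloyd's algorithm in the form of \citet[Algorithm~2]{park}. Iteration $t$ assigns $\vx_i$ to a nearest center, whose index we call $j_t(i)$. We break ties toward the lowest index. The new center $\vc_j^{(t)}$ is a minimizer of $\sum_{i:\,j_t(i)=j}\norm{\vx_i-\vc}^2$. This is the mean for a nonempty cluster, while any $\vc$ qualifies for an empty one.

\begin{theorem}\label{thm:lloyd}
Embed any points and initial centers with \bn{}, and let $\gamma=\infty$. There are parameters $\Theta$ such that the layers carry out a run of Lloyd's algorithm: for every $t\ge1$, layer $t$ outputs the tokens $(\vx_i,\vb_{j_t(i)})$ and $(\vc_j^{(t)},\vb_j)$. One choice of $\Theta$, depending only on $d$ and $k$, works for all inputs on which no tie occurs.
\end{theorem}

The proof is in Appendix~\ref{app:lloyd}. It keeps the circuit of \citet{clarkson}, in which self-attention erases part of a token and cross-attention refills it. We give the self-attention modules identity queries and keys. Each is then just the linear map $\vz\mapsto\mV_\mu\vz$, on every input, and no attention matrix has to be computed. The same proof works for \oh{}, and for the scalar labels $\vb_j=j-1$, so embedding size $d+1$ already suffices.

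Ties do require a change of weights. For points $0,1,2$ and centers $0,2$ on a line, the weights of \citet{park} give the middle point the label $1/2$, and neither center moves. Lloyd's algorithm moves one of them.

\section{Understanding the Lipschitz Constant of the Training Loss}
\label{sec:learn}

The trained model is one layer with finite $\gamma$, using \oh{} or \bn{}. Its output centers $\vc_j(\Theta)$ are the first $d$ coordinates of the columns of $\bar\mC^{(1)}$. For a regularizer $\Omega$ on $\Delta^k$ and a penalty $\tau>0$, the smoothed loss is
\[
\Ls(\Theta)=\sum_{i=1}^n\ip{P_\Omega(\vr_i/\tau)}{\vr_i},
\qquad
(\vr_i)_j=\norm{\vx_i-\vc_j(\Theta)}^2,
\qquad
P_\Omega(\vr)=\argmin_{\vl\in\Delta^k}\ \ip{\vl}{\vr}+\Omega(\vl).
\]
\citet{park} use two regularizers. Negative entropy (NE), $\Omega(\vl)=\sum_j\lambda_j\ln\lambda_j$, gives $P_\Omega(\vr)=\softmax(-\vr)$. The squared norm (L2), $\Omega(\vl)=\frac12\norm{\vl}^2$, gives the Euclidean projection of $-\vr$ onto $\Delta^k$, known as sparsemax \citep{martins}. We make the same assumptions as they do.

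\begin{assumption}\label{asp}
All points and initial centers lie in $[0,1]^d$. All parameters satisfy $\norm{\Theta}\le\Gamma$, for a fixed $\Gamma>0$. For all $\vr,\vr'\in\R^k$,
\begin{equation}\label{eq:stable}
\norm{P_\Omega(\vr/\tau)-P_\Omega(\vr'/\tau)}_1\le(\omega_\tau/\tau)\norm{\vr-\vr'}_1 .
\end{equation}
\end{assumption}

Every initial token has squared norm at most $d_E$, where $d_E=d+1$ for \oh{} and $d_E=\demb$ for \bn{}. Put
\[
u=d_E/\sqrt{\demb}.
\]
Let $\alpha$ be the least constant such that $|\Ls(\Theta)-\Ls(\Theta')|\le\alpha\norm{\Theta-\Theta'}$ for all admissible inputs and parameters.

\begin{theorem}\label{thm:lip}
Under Assumption~\ref{asp},
\[
\alpha\lesssim n\,d_E\,(1+\gamma u)^2\,\Lambda,
\qquad\text{where}\quad
\Lambda=
\begin{cases}
1+k\,d_E\,\omega_\tau/\tau&\text{for any }\Omega,\\
1+\ln k&\text{for NE},\\
1&\text{for L2}.
\end{cases}
\]
\end{theorem}

The proof is in Appendices~\ref{app:min} and~\ref{app:lip}, and it accounts for each factor. There are $n$ points, and squared distances have size $d_E$. Each half of the layer multiplies speeds by $1+\gamma u$, and the smoothed minimum multiplies them by $\Lambda$.

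The bound printed by \citet{park} is $\alpha\lesssim B_c$, where
\[
B_c=\frac{kn\,\omega_\tau}{\tau}\cdot\max\{1,\gamma^2\}\cdot\sqrt{d_E}\cdot\max\{1,u^2\}\cdot e^{c\gamma u}.
\]
Their informal statement has $c=1$, and their full statement lets $c$ depend on $\Gamma$. They obtain it by multiplying their Lemma~I.2 and Theorem~I.1. That product is in fact
\begin{equation}\label{eq:product}
\alpha\lesssim kn\,d_E\Bigl(1+\frac{d_E\,\omega_\tau}{\tau}\Bigr)\max\{1,\gamma^2\}\max\{1,u^2\}\,e^{c\gamma u}.
\end{equation}
Passing from \eqref{eq:product} to $B_c$ discards the summand $1$ and a factor $d_E^{3/2}$. Since
\begin{equation}\label{eq:max}
(1+\gamma u)^2\le4\max\{1,\gamma^2\}\max\{1,u^2\},
\end{equation}
the first case of Theorem~\ref{thm:lip} gives \eqref{eq:product} with no further hypothesis, and even with $c=0$. We also recover the smaller, printed bound.

\begin{corollary}\label{cor:printed}
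Suppose also that $\omega_\tau/\tau\ge1/2$. This is automatic for NE and L2 when $k\ge2$ and $\tau\le1$.
\begin{enumerate}
\item[(i)] For NE and L2 we have $\alpha\lesssim B_1$, for both embeddings and all $d,k,\gamma$.
\item[(ii)] For any $\Omega$ we have $\alpha\lesssim d_E^{3/2}B_0$. Hence $\alpha\lesssim B_c$ whenever $d_E^{3/2}\lesssim e^{c\gamma u}$. In particular, $\alpha\lesssim B_1$ for \bn{} with $\gamma\ge1$.
\end{enumerate}
\end{corollary}

Part (i) covers every \oh{} and \bn{} model trained by \citet{park}.

\section{Probing the Range of the Printed Bound}
\label{sec:lower}

The printed bound is false without conditions like those in Corollary~\ref{cor:printed}. Two examples show this. Each has one nonzero weight matrix, and both are verified in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
The following hold for both embeddings and every $\gamma$.
\begin{enumerate}
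\item[(i)] For every $\Omega$ and $\tau$, we have $\alpha\ge2nd$.
\item[(ii)] Let $k$ be even, $d\ge2$ and $\tau=1$. There is a strongly convex $\Omega$ that satisfies \eqref{eq:stable} with $\omega_\tau=2$ and has $\alpha\ge nkd^2/8$.
\end{enumerate}
\end{proposition}

For L2 we may take $\omega_\tau=2$ for every $\tau$ (Appendix~\ref{app:min}), and then $B_c\to0$ as $\tau\to\infty$. By (i), some lower bound on $\omega_\tau/\tau$ is therefore needed.

Now apply (ii) with \oh{} and $\gamma=1$. If $\alpha\lesssim B_c$ holds for all $\Omega$, then
\[
d_E^{3/2}\lesssim\max\{1,u^2\}\,e^{cu}\le e^{(c+2)u}.
\]
So in this setting \emph{the condition in Corollary~\ref{cor:printed}(ii) is necessary}, up to the value of $c$. It fails for every fixed $c$ when $k=d^2\to\infty$, because then $u\le\sqrt2$. In that case the bound $d_E^{3/2}B_0$ is attained up to a constant.

\section{Discussion}
\label{sec:discussion}

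The closest work is that of \citet{park}, whose Lipschitz proof adds up the changes in all tokens. It uses an $\ell_1$-to-$\ell_1$ softmax estimate from \citet{li}, whose constant is exponential in the spread of the scores. It therefore needs a bound on that spread, and it treats queries, keys, values and key tokens in four separate perturbation lemmas. These are applied to each of the twelve matrices, and the twelve constants are then compared. Lemma~\ref{lem:attn} replaces all of these steps.

The tools behind that lemma are known. \citet{edelman} measure perturbations of attention by the largest change in a token, using an $\ell_\infty$-to-$\ell_1$ bound for softmax, and we take this idea from them. \citet{kim} study the Jacobian of distance-based attention, and \citet[Lemma~F.1]{zhang} prove Lipschitz estimates for it. For the softmax-weighted average, a Lipschitz constant that is independent of the temperature appears in \citet[Lemma~A.1]{whitehouse}, with value $\sqrt k(1+\ln k)$. The Jacobian of sparsemax is due to \citet{martins}. Our contribution is to combine such estimates into one short argument for this model, and to derive the stronger bound and the counterexamples.

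For expressivity, the circuit belongs to \citet{clarkson}. The binary labels and the use of distance-based attention to match labels belong to \citet{park}. Breaking ties by a small perturbation is a standard device. The earlier proofs were already elementary, so the gain here is smaller: we remove the block-matrix calculations and three assumptions on the input.

\paragraph{Conclusion.}
At infinite inverse temperature, a suitable layer is a pair of lookups, and this gives Lloyd's algorithm (Theorem~\ref{thm:lloyd}). At finite inverse temperature, any layer is two rounds of averaging, and this gives a polynomial Lipschitz bound (Theorem~\ref{thm:lip}). Appendix~\ref{app:limits} lists what these results leave open.

\appendix

\section{Limitations}
\label{app:limits}

When ties occur, one scalar $\varepsilon$ in our weights depends on the input, as the statement of \citet{park} permits. The center of an empty cluster moves to a mean of some of the points. This is a valid step of the algorithm as defined, but it differs from implementations that leave such a center in place.

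We do not know whether the factor $(1+\gamma u)^2$ is optimal for large $\gamma u$. We also do not bound the smoothness of the loss. The penalty $\tau$ may still affect training through smoothness, even when it is absent from our bound on $\alpha$.

\section{Two Lookups Emulate Lloyd's Iteration}
\label{app:lloyd}

\begin{proof}[Proof of Theorem~\ref{thm:lloyd}]
Let $\mP(\vx,\vy)=(\vx,\bm0)$ and $\mP^\perp=\mI-\mP$. Let $\mM$ be a $q\times q$ matrix with $\norm{\mM\vb_j}=j-1$ for all $j$. For \bn{}, take first row $(1,2,4,\dots)$ and all other rows zero. For $\varepsilon\ge0$, set
\begin{align*}
(\mQ_1,\mK_1,\mV_1)&=(\mP,\ \diag(\mI_d,\varepsilon\mM),\ \mP^\perp),
&(\mQ_2,\mK_2,\mV_2)&=(\mI,\mI,-\mP^\perp),\\
(\mQ_3,\mK_3,\mV_3)&=(\mP^\perp,\ \mP^\perp,\ \mP),
&(\mQ_4,\mK_4,\mV_4)&=(\mI,\mI,-\mP).
\end{align*}
In modules $2$ and $4$, a token $\vz$ attends only to copies of itself, so the output is $\mV_\mu\vz$. This cancels the old label of a point and the old position of a center. A layer therefore acts by
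\begin{align*}
(\vx_i,\vy_i)&\mapsto(\vx_i,\vy_i^+),
&\vy_i^+&=\text{mean of $\vb_j$ over the $j$ minimizing }\norm{\vx_i-\vc_j}^2+\varepsilon^2(j-1)^2,\\
(\vc_j,\vb_j)&\mapsto(\vc_j^+,\vb_j),
&\vc_j^+&=\text{mean of $\vx_i$ over the $i$ minimizing }\norm{\vb_j-\vy_i^+}.
\end{align*}
If no tie occurs, take $\varepsilon=0$. The first line is then Lloyd's assignment step. The labels are distinct, so the second line averages exactly cluster $j$ when that cluster is nonempty. When it is empty, any $\vc_j^+$ is allowed.

In general, every center ever produced lies in the finite set $\mathcal F$ of initial centers and means of nonempty subfamilies of the points. Choose $\varepsilon>0$ so that $\varepsilon^2k^2$ is less than every positive difference $\norm{\vx_i-\vc}^2-\norm{\vx_i-\vc'}^2$ with $i\in[n]$ and $\vc,\vc'\in\mathcal F$. The unique minimizer in the first line is then the nearest center of lowest index, and the second line is as before.
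\end{proof}

\section{Differentiating the Smoothed Minimum}
\label{app:min}

We use one fact about softmax. If $\vp=\softmax(\vs)$, then differentiation gives
\begin{equation}\label{eq:softmax}
\dot p_j=p_j\bigl(\dot\sigma_j-\ip{\vp}{\dot\vs}\bigr),
\qquad\text{and so}\qquad
|\dot p_j|\le2p_j\norm{\dot\vs}_\infty .
\end{equation}

\begin{lemma}\label{lem:min}
Let $\vr(s)\in\R^k$ be a smooth curve on a compact interval, and put $\vp=P_\Omega(\vr/\tau)$. Under \eqref{eq:stable}, the function $\ell=\ip{\vp}{\vr}$ is Lipschitz in $s$, and almost everywhere
\[
|\dot\ell|\le\norm{\dot\vr}_\infty\cdot
\begin{cases}
1+k\norm{\vr}_\infty\,\omega_\tau/\tau&\text{for any }\Omega,\\
1+2\ln k&\text{for NE},\\
3&\text{for L2}.
\end{cases}
\]
\end{lemma}

\begin{proof}
The curve $\vp$ is Lipschitz, so it is differentiable at almost every interior point. At such a point $\dot\ell=\ip{\vp}{\dot\vr}+\ip{\dot\vp}{\vr}$, and $|\ip{\vp}{\dot\vr}|\le\norm{\dot\vr}_\infty$. By \eqref{eq:stable}, $\norm{\dot\vp}_1\le k(\omega_\tau/\tau)\norm{\dot\vr}_\infty$, which proves the first case.

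For the other cases, note that $\sum_j\dot p_j=0$. Adding one constant to all the $r_j$ therefore leaves $\ip{\dot\vp}{\vr}$ unchanged. For NE we have $r_j=\text{const}-\tau\ln p_j$, so \eqref{eq:softmax} with $\vs=-\vr/\tau$ gives
\[
|\ip{\dot\vp}{\vr}|\le2\norm{\dot\vr}_\infty\sum_jp_j\ln(1/p_j)\le2\norm{\dot\vr}_\infty\ln k .
\]
For L2, let $S=\{j:p_j>0\}$. Outside $S$ we have $\dot p_j=0$, because $p_j\ge0$ is at a minimum. By optimality of $\vp$, the value $r_j+\tau p_j$ is the same for all $j\in S$. This remains true for nearby $s$, where these $p_j$ stay positive. Differentiating and using $\sum_{j\in S}\dot p_j=0$ gives
\begin{equation}\label{eq:sparse}
\tau\dot p_j=-\dot r_j+\frac1{|S|}\sum_{l\in S}\dot r_l\qquad(j\in S).
\end{equation}
Hence $|\ip{\dot\vp}{\vr}|=\bigl|\sum_{j\in S}\tau\dot p_j\,p_j\bigr|\le2\norm{\dot\vr}_\infty$.
\end{proof}

\paragraph{The size of $\omega_\tau$.}
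The following facts are used only in the comparison with $B_c$. Euclidean projection is Lipschitz, so \eqref{eq:sparse} holds almost everywhere for L2. It gives $\tau\norm{\dot\vp}_1\le2\norm{\dot\vr}_1$, and integrating along segments shows that L2 satisfies \eqref{eq:stable} with $\omega_\tau=2$. Conversely, let $k\ge2$ and $\vr(s)=(s,0,R,\dots,R)$. As $R\to\infty$, the value of $\tau\norm{\dot\vp}_1$ at $s=0$ tends to $1/2$ for NE and to $1$ for L2, by \eqref{eq:softmax} and \eqref{eq:sparse}. So \eqref{eq:stable} forces $\omega_\tau\ge1/2$ for both.

\section{Lipschitz Continuity of the Smoothed Loss}
\label{app:lip}

Put $\rho=\sqrt{d_E}$, so that $u=\rho^2/\sqrt{\demb}$.

\begin{lemma}\label{lem:attn}
Let the weights and input tokens of an attention module depend smoothly on $s$, and let $\nu\ge1$. Suppose the weights have norm at most $\Gamma$ and speed at most $1$, and the tokens have norm $\lesssim\rho$ and speed $\lesssim\nu\rho$. Then each output has norm $\lesssim\rho$ and speed $\lesssim(1+\gamma u)\nu\rho$.
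\end{lemma}

\begin{proof}
By the product rule, the vectors $\mQ\vz$, $\mK\vz'_j$ and $\vv_j=\mV\vz'_j$ have norm $\lesssim\rho$ and speed $\lesssim\nu\rho$. Hence the scores satisfy
\[
\norm{\dot\vs}_\infty\lesssim\frac{\gamma}{\sqrt{\demb}}\cdot\rho\cdot\nu\rho=\gamma u\nu .
\]
The output $\sum_jp_j\vv_j$ is an average, so it has norm $\lesssim\rho$. By \eqref{eq:softmax}, its speed is at most
\[
\sum_jp_j\bigl(\norm{\dot\vv_j}+2\norm{\dot\vs}_\infty\norm{\vv_j}\bigr)\lesssim\nu\rho+\gamma u\nu\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Given $\Theta\ne\Theta'$, follow the segment
\[
\Theta(s)=\Theta+s\,\frac{\Theta'-\Theta}{\norm{\Theta'-\Theta}},\qquad0\le s\le\norm{\Theta'-\Theta}.
\]
Every weight matrix has speed at most $1$, and by convexity it has norm at most $\Gamma$.

The initial tokens are fixed and have norm at most $\rho$. Apply Lemma~\ref{lem:attn} to modules $1$ and $2$ with $\nu=1$, and add the residual term. The columns of $\bar\mX^{(1)}$ then have norm $\lesssim\rho$ and speed $\lesssim(1+\gamma u)\rho$. Do the same for modules $3$ and $4$ with $\nu=1+\gamma u$. The output centers $\vc_j=\vc_j(\Theta(s))$ then have norm $\lesssim\rho$ and speed $\lesssim(1+\gamma u)^2\rho$.

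Since $(\vr_i)_j=\norm{\vx_i-\vc_j}^2$ has derivative $2\ip{\vc_j-\vx_i}{\dot\vc_j}$, we obtain
\[
\norm{\vr_i}_\infty\lesssim d_E,\qquad\norm{\dot\vr_i}_\infty\lesssim d_E(1+\gamma u)^2 .
\]
By Lemma~\ref{lem:min}, each of the $n$ terms of $\Ls(\Theta(s))$ is Lipschitz in $s$, with speed $\lesssim d_E(1+\gamma u)^2\Lambda$ almost everywhere. Sum over $i$ and integrate over $s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:printed}]
The claim that $\omega_\tau/\tau\ge1/2$ is automatic follows from the end of Appendix~\ref{app:min}.

(i) Both embeddings have $\demb\le kd_E$, so $\max\{1,u^2\}\ge u\ge\sqrt{d_E/k}$. Therefore $B_1\ge\frac12n\sqrt k\,d_E\,e^{\gamma u}$. Now use Theorem~\ref{thm:lip} with $\Lambda\le1+\ln k\le2\sqrt k$ and $(1+\gamma u)^2\le2e^{\gamma u}$.

(ii) Here $\Lambda\le3kd_E\,\omega_\tau/\tau$, so Theorem~\ref{thm:lip} and \eqref{eq:max} give $\alpha\lesssim d_E^{3/2}B_0$. For \bn{} with $\gamma\ge1$, we have $d_E^{3/2}=u^3\le(\gamma u)^3\le6e^{\gamma u}$.
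\end{proof}

\section{Lower Bounds on the Lipschitz Constant}
\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Place all points at $\bm0$. Let $\mV_4=s\mI$ with $|s|\le\Gamma$, and set all other weights to zero. Attention is then uniform, and the output centers are $\vc_j+\frac sk\sum_l\vc_l$. The constant $\alpha$ is at least the absolute value of $d\Ls/ds$ at $s=0$.

(i) Take every $\vc_j=\bm1$. All squared distances equal $d(1+s)^2$, so $\Ls=nd(1+s)^2$ for every $\Omega$ and $\tau$. The derivative at $0$ is $2nd$.

(ii) Let $\vh\in\{0,1\}^k$ have exactly $k/2$ ones, and take
\[
\vc_j=h_j\bm1,\qquad\Omega(\vl)=\tfrac12\norm{\vl}^2-d\ip{\vh}{\vl}.
\]
Then $P_\Omega(\vr)=P_{\mathrm{L2}}(\vr-d\vh)$, so \eqref{eq:stable} holds with $\omega_\tau=2$. Every point has the distance vector $\vr=\frac{ds^2}4\bm1+d(1+s)\vh$. For small $|s|$, consider $p_j=\frac1k-ds(h_j-\frac12)$. These numbers are positive and sum to $1$, and $p_j+r_j-dh_j$ does not depend on $j$. This is the optimality condition, so $\vp=P_\Omega(\vr)$. Hence
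\[
\Ls=n\Bigl[\frac{ds^2}4+d(1+s)\Bigl(\frac12-\frac{kds}4\Bigr)\Bigr].
\]
The derivative at $0$ is $n(d/2-kd^2/4)$. Since $kd\ge4$, its absolute value is at least $nkd^2/8$.
\end{proof}

\end{document}
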